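# Computing the Optimized Generalized Ridge Fit Can Require the Whole Design Matrix: An Exact Matrix–Vector Lower Bound for Gaussian Designs with a Strong Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohishi, Yanagihara and Fujikoshi (2017) gave fast algorithms that optimize a generalized ridge regression once the $n\times k$ design matrix $X$ has been diagonalized. We ask whether the diagonalization can be replaced by a few products of $X$ or $X'$ with vectors, as it can in ordinary ridge regression. Let $X$ be a centered standard Gaussian design with $k<n$ and $k/n$ bounded away from 0 and 1. Let the coefficient vector have a uniformly random direction and a fixed, sufficiently large norm relative to the noise level $\sigma$. For the $GC_p$, GIC, GCV and extended GCV (EGCV) criteria with a fixed penalty strength, we prove that exactly $k$ products are needed, for large $n$, to approximate the optimized fit within a squared error $c\sigma^2k$, where $c>0$ is a constant. This is the number needed to read all of $X$, and the bound holds for adaptive randomized algorithms. Under the same conditions, deleting one observation moves the fit by a squared distance at least of order $\sigma^2k$. When $k\ge n-1$ and $k/n$ converges, we construct signals for which the EGCV with a fixed exponent $\alpha>3$ needs $n-O(1)$ products.

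**Key words:** Extended GCV criterion, Gaussian design, Generalized ridge regression, Influence of an observation, Lower bound, Matrix–vector complexity.

## 1. Introduction

Consider the linear regression model
$$
y=\mu 1_n+X\beta+\varepsilon,
$$
where $X$ is an $n\times k$ matrix of centered explanatory variables with rank $m$, and the errors have variance $\sigma^2$. The generalized ridge regression (GRR) of Hoerl and Kennard (1970) gives each principal component of $X$ its own ridge parameter. These parameters can be chosen by minimizing a model selection criterion (MSC). Nagai *et al.* (2012) solved this problem for the generalized $C_p$ ($GC_p$) criterion, and Yanagihara (2013) solved it for generalized cross-validation (GCV). Ohishi *et al.* (2017) reduced a wide class of MSCs to the choice of one threshold. For the generalized information criterion (GIC) and their extended GCV (EGCV), they found that threshold among at most $m+1$ explicit candidates.

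All these methods start from the eigendecomposition of $X'X$, which dominates their cost. A substantially faster method would have to avoid it. The usual device is to access $X$ only through products $Xv$ and $X'w$. Since $m$ products determine a design of full rank, the question is how many of them can be saved. The closest results known to us are as follows.

- Estimators for which the eigendecomposition can be avoided.
  - (1) The GCV of ordinary ridge regression can be approximated by Lanczos methods (Golub & von Matt, 1997).
  - (2) Principal component regression can be reduced to ridge regressions (Frostig *et al.*, 2016), and spectral shrinkage can be optimized in a small Krylov space (Lu *et al.*, 2026).
- Lower bounds on the number of products.
  - (1) Braverman *et al.* (2020) proved a bound proportional to the dimension for least squares problems whose condition number grows polynomially.
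  - (2) Chewi *et al.* (2024) reduced adaptive algorithms to block Krylov methods when the number of products is below the square root of the dimension.
  - (3) Dereziński *et al.* (2026) proved that an $n\times n$ linear system needs all $n$ products if the transpose is unavailable and the required accuracy is of order $n^{-1/2}$.

We show that for the optimized GRR there are natural instances in which no product can be saved. The design is Gaussian and well conditioned, the transpose is available, and only a constant relative accuracy is required. We are not aware of an earlier lower bound for computing this fit.

The proof rests on a special feature of the solution of Ohishi *et al.* (2017). On every retained component, the score of the response times the score of the residual equals the same constant. If few components are discarded, a bilinear form in the resolvent of $XX'$ must therefore reproduce the trace of that resolvent. We show that it cannot do so while a large part of one row or column of $X$ remains unknown. The use of an unobserved Gaussian part of the matrix follows Simchowitz *et al.* (2018) and Braverman *et al.* (2020). The related sensitivity of a top eigenvector to resampling was studied by Bordenave *et al.* (2020).

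Section 2 gives the setting and two lemmas. Section 3 gives an inequality valid for every MSC. Section 4 applies it to the existing criteria and to the deletion of an observation. The proofs are collected in the Appendix.

## 2. Preliminaries

Let $X=\sum_{j=1}^m\sqrt{d_j}\,u_jv_j'$ be a singular value decomposition with $d_1\ge\cdots\ge d_m>0$. Put $J_n=1_n1_n'/n$, $y_c=(I_n-J_n)y$ and $z_j=u_j'y$. Let $n\hat\sigma_0^2$ be the residual sum of squares of least squares. For $h\ge0$, define
$$
\hat y(h)=X\hat\beta(h)=\sum_{j=1}^m\Bigl(1-\frac{h}{z_j^2}\Bigr)_+z_ju_j,\qquad a(h)=\#\{j: z_j^2<h\}.
$$
This is the GRR fit without its intercept, and $a(h)$ counts the components below the threshold. Its residual satisfies
$$
z_j\,u_j'\{y_c-\hat y(h)\}=\min(z_j^2,h)\qquad(j=1,\dots,m).\tag{2.1}
$$

Let $r$ be the residual sum of squares divided by $n$, and let $u$ be the trace of the hat matrix. The criteria are
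$$
f(r,u)=\begin{cases}
nr/s_0^2+\alpha u&(GC_p,\ \alpha>0),\\
r\exp(\alpha u/n)&(\text{GIC},\ \alpha>0),\\
r(1-u/n)^{-\alpha}&(\text{GCV if }\alpha=2,\ \text{EGCV if }\alpha>2),
\end{cases}\tag{2.2}
$$
where $s_0^2=n\hat\sigma_0^2/(n-m-1)$. When $\hat\sigma_0^2\ne0$, Lemma 1 of Ohishi *et al.* (2017) and its proof show that the optimized fit is $\hat y(\hat h)$. Here $\hat h=n(\partial f/\partial u)/(2\,\partial f/\partial r)$, evaluated at the minimizer. For the three lines of (2.2), this gives
$$
\hat h=\frac{\alpha s_0^2}{2},\qquad \hat h=\frac{\alpha r}{2},\qquad \hat h=\frac{\alpha r}{2(1-u/n)}.\tag{2.3}
$$
When $m=n-1$, their Theorem 3 shows that the EGCV fit is again $\hat y(\hat h)$ for some $\hat h>0$.

We use the following assumptions, in which $K>1$, $\nu\ge0$ and $\sigma>0$ stay fixed as $n\to\infty$.

(A1) $1/K\le k/n\le K$.

(A2) $X=(I_n-J_n)X_*$, where the rows of $X_*$ are independent $N_k(0,\Sigma)$ vectors and $I_k\le\Sigma\le KI_k$. The error $\varepsilon\sim N_n(0,\sigma^2I_n)$ is independent of $X_*$.

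(A3) $\|\beta\|=\nu\sigma$. The vector $\beta$ is either nonrandom or *uniform*, that is, uniformly distributed on this sphere and independent of $(X_*,\varepsilon)$.

Then $m=\min(n-1,k)$ almost surely.

A *$q$-product algorithm* receives $y$ and an independent random seed. It requests at most $q$ products $Xv$ or $X'w$, each of which may depend on all earlier answers, and returns a vector $\tilde y\in\mathbb R^n$. It knows all nonrandom parameters. Its other computations are measurable but otherwise unrestricted.

For a positive integer $L$, call a symmetric matrix *$L$-regular* if one can select between $3m/4$ and $m$ of its eigenvalues such that

- all selected eigenvalues lie in $[m/L,Lm]$, and
- each interval $[l,l+1)$, $l\in\mathbb Z$, contains at most $L$ of them.

The first lemma is proved in Appendix A.1.

**Lemma 1.** *Assume (A1) and (A2), and let $\epsilon>0$. There is $L=L(K,\epsilon)$ such that the following holds with probability at least $1-\epsilon$ for all large $n$. We have $d_1\le Lm$, and a positive semidefinite matrix $B$ is $L$-regular whenever the nonzero eigenvalues of $B+gg'$ are $d_1,\dots,d_m$ for some vector $g$.*

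The second lemma is the main step, and is proved in Appendix A.2. A dot denotes differentiation with respect to the complex variable $\zeta$.

**Lemma 2.** *For every $L$ and $\epsilon>0$, there are $c_1,\eta_0,m_0>0$ with the following property. Let $m\ge m_0$, let $B$ be a nonrandom $L$-regular matrix, and let $\mathcal W$ be a subspace of codimension at most $m/2$. Let $g$ be a random vector satisfying*

(D) *for every unit $w\in\mathcal W$, the conditional law of $w'g$ given $g-(w'g)w$ has a density bounded by 1.*

*For $h\in\mathbb R$ and $\operatorname{Im}\zeta>0$, put*
$$
S(\zeta)=1-g'(\zeta I-B)^{-1}g,\qquad
T(\zeta)=t_0(\zeta)+\frac{\ell_{1,\zeta}(g)\,\ell_{2,\zeta}(g)-h\dot S(\zeta)}{S(\zeta)},\tag{2.4}
$$
*where the number $t_0(\zeta)$ and the complex affine functions $\ell_{1,\zeta},\ell_{2,\zeta}$ are nonrandom and continuous in $\zeta$. Then, for some $\eta\in(0,\eta_0]$,*
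$$
P\Bigl(\|g\|^2\le Lm,\ \int_{m/(2L)}^\infty|\operatorname{Im}T(x+i\eta)|\,dx<c_1|h|m\Bigr)\le\epsilon.
$$

## 3. Lower Bound for an Arbitrary Model Selection Criterion

We call a statistic $\tilde y$ *incomplete* in each of the following cases.

(I1) It is the output of an $(m-2)$-product algorithm.

(I2) It is the output of an $(m-1)$-product algorithm, and either $k\ge n$, or $\Sigma=I_k$ and $\beta$ is uniform.

(I3) It is a function of $y$ and of all rows of $X_*$ except one specified row.

The difference between (I1) and (I2) arises because $y$ is itself a noisy product of $X$ with $\beta$. The following theorem is proved in Appendix A.3.

**Theorem 1.** *Assume (A1)–(A3), and let $\epsilon>0$. There is $c>0$, depending only on $K$ and $\epsilon$, such that the following holds for all large $n$. For every incomplete statistic $\tilde y$ and every data-dependent threshold $\hat h\in[0,\infty)$,*
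$$
\|y_c\|\,\|\tilde y-\hat y(\hat h)\|\ \ge\ \hat h\{cm-a(\hat h)\}-\sigma^2m^{3/4}\tag{3.1}
$$
*with probability at least $1-\epsilon$.*

Nothing is assumed about how $\hat h$ is chosen. Since $\|y_c\|^2$ has order $\sigma^2m$, the squared error is at least of order $\sigma^2m$ whenever $\hat h/\sigma^2$ is bounded away from zero and $a(\hat h)\le cm/2$. The constant $c$ does not depend on $\nu$, so the second condition can be met by a strong signal.

## 4. Lower Bounds for the $GC_p$-, GIC- and EGCV-Minimization Methods

We first treat the case of fewer variables than observations. The proof is in Appendix A.4.

**Theorem 2.** *Assume (A1)–(A3) and $k\le(1-1/K)n$. Assume also that $\Sigma=I_k$ or that $\beta$ is uniform. Let $\hat y(\hat h)$ be optimized by a criterion in (2.2) with fixed $\alpha$. For every $\epsilon>0$ there is $\nu_0=\nu_0(K,\alpha,\epsilon)$ with the following property. For each fixed $\nu\ge\nu_0$ there is $c_*>0$ such that, for all large $n$, every incomplete statistic satisfies*
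$$
P\bigl(\|\tilde y-\hat y(\hat h)\|^2\ge c_*\sigma^2m\bigr)\ge1-\epsilon.\tag{4.1}
$$

The order $\sigma^2m$ cannot be increased. With probability tending to one, $X$ has a bounded condition number, so a bounded number of conjugate gradient steps gives the least squares fit within a squared error $\sigma^2m$. The squared distance from that fit to $\hat y(\hat h)$ is at most $\hat hm$, which is $O_p(\sigma^2m)$ by Appendix A.4.

Theorem 2 has two consequences, both proved in Appendix A.5.

**Corollary 1.** *In Theorem 2, let $\Sigma=I_k$, let $\beta$ be uniform, and take $\epsilon=1/3$ and $\nu\ge\nu_0$. For all large $n$, the least number of products with which an algorithm can achieve $\|\tilde y-\hat y(\hat h)\|^2<c_*\sigma^2k$ with probability at least $1/2$ is exactly $k$.*

**Corollary 2.** *Under the conditions of Theorem 2 with $\nu\ge\nu_0$, let $\hat\beta_{(i)}$ be any estimator computed without the $i$th observation. Then, for all large $n$,*
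$$
P\bigl(\|X\{\hat\beta(\hat h)-\hat\beta_{(i)}\}\|^2\ge c_*\sigma^2k/2\bigr)\ge1-2\epsilon.
$$

Corollary 2 applies in particular to the refitted GRR. The analogue of the distance of Cook (1977) is therefore bounded away from zero for a typical observation. For least squares, that distance is $O_p(1/n)$.

The EGCV was designed for high-dimensional explanatory variables. In that case we construct a signal for which only a bounded number of products can be saved. The proof is in Appendix A.6.

**Theorem 3.** *Assume (A1) and (A2) with $\Sigma=I_k$, and suppose that $k\ge n-1$ and that $k/n$ converges. Let $\hat y(\hat h)$ be optimized by the EGCV with fixed $\alpha>3$. Put $\omega=\lceil\alpha\rceil$, and choose $\beta$ so that*
$$
X\beta=\nu\sigma(XX'/k-I_n)^\omega(I_n-J_n)\xi,
$$
*where $\xi\sim N_n(0,I_n)$ is independent of $(X_*,\varepsilon)$. For every $\epsilon>0$ and every sufficiently large fixed $\nu$, there is $c_*>0$ such that (4.1) holds for all large $n$ and every $(m-2\omega-1)$-product algorithm.*

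These bounds count products needed to reproduce the optimized fit. They do not exclude a cheaper estimator with a similar risk. The constants are small and have not been optimized. We have not proved Theorem 2 for weak signals or for $\alpha$ growing with $n$.

## Appendix

Put $N=n-1$ and identify $1_n^\perp$ with $\mathbb R^N$ by an orthonormal basis. Then $X$ is an $N\times k$ matrix with independent $N_k(0,\Sigma)$ rows. We may assume that $\tilde y\in1_n^\perp$, because projection does not increase its error. We write "w.h.p." for "with probability tending to one".

### A.1. Proof of Lemma 1

The singular values of a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ lie between $\sqrt{n_1}-\sqrt{n_2}-t$ and $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Write $X=Z\Sigma^{1/2}$, so that $ZZ'\le XX'\le KZZ'$. Apply the bound to $Z$, and to a submatrix obtained by cutting its shorter side to $\lfloor7m/8\rfloor$. It follows that w.h.p. $d_1\le Cm$, where $C=C(K)$, and at least $\lfloor7m/8\rfloor$ of the $d_j$ exceed $m/400$.

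We control clusters by the Schur complement argument of Erdős *et al.* (2009). Let $n_l$ count the $d_j$ in $[l,l+1)$, where $l\ge1$, and put $\zeta=l+i$. For the $s$th row $x_s'$ of $X$, let $B_s=X'X-x_sx_s'$, and let $\Pi_s$ be the spectral projector of $B_s$ for this interval. The $s$th diagonal element of $(\zeta I-XX')^{-1}$ is
$$
\frac{1}{\zeta\{1-x_s'(\zeta I-B_s)^{-1}x_s\}}.
$$
The function $-\operatorname{Im}(\zeta-d)^{-1}$ is positive for real $d$ and is at least $1/2$ on $[l,l+1)$. Using this for both $XX'$ and $B_s$, we obtain
$$
n_l\le\frac4l\sum_{s=1}^N\|\Pi_sx_s\|^{-2}.
$$
If $n_l\ge t\ge4$, interlacing gives $\operatorname{rank}\Pi_s\ge t-1$. Given such a $\Pi_s$, the variable $\|\Pi_sx_s\|^2$ is stochastically at least $\chi^2_{t-1}$. Hence
$$
E[n_l\,\mathrm I(n_l\ge t)]\le\frac{4N}{l(t-3)}.
$$
Sum over $m/500\le l\le Cm$ and apply Markov's inequality. For a large integer $t=t(K,\epsilon)$, the intervals in this range with $n_l\ge t$ contain at most $m/32$ of the $d_j$, with probability at least $1-\epsilon/2$.

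The eigenvalue counts of $B$ and $B+gg'$ in any interval differ by at most one. Thus $B$ has at least $\lfloor7m/8\rfloor-1$ eigenvalues in $[m/400,Cm]$, and at most $m/16$ of them lie in intervals with $n_l\ge t$. Select the others. For large $m$ their number is between $3m/4$ and $m$, and each interval $[l,l+1)$ contains at most $t$ of them. Any integer $L\ge\max(400,C,t)$ has the required property. ∎

### A.2. Proof of Lemma 2

Let $\lambda_j$ and $b_j$ be the eigenvalues and orthonormal eigenvectors of $B$, and let $\mathcal I$ index the selected eigenvalues. Let $\Pi$ be the projector onto $\mathcal W$, and put $\Pi_{jl}=b_j'\Pi b_l$. Then
$$
\frac m4\le\sum_{j\in\mathcal I}\Pi_{jj}=\sum_{j\in\mathcal I}\sum_l\Pi_{jl}^2\le m.\tag{A.1}
$$
Put $\kappa=1/(40L^2)$ and $D=10^5L^2$. Choose an integer $A>D+1$ and a number $\rho>0$, depending only on $L$, such that
$$
\frac{D}{A-1-D}\le\frac\kappa{40},\qquad 64000L^4\rho D^2\le\frac\kappa{40}.\tag{A.2}
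$$

*Step 1: choice of a scale.* The ranges $(\Delta,A\Delta]$ with $\Delta=240LA^s$, $s=0,\dots,\lceil1/\rho\rceil$, are disjoint. By (A.1), one of these $\Delta$ satisfies
$$
\sum_{j\in\mathcal I}\ \sum_{l:\ \Delta<|\lambda_l-\lambda_j|\le A\Delta}\Pi_{jl}^2\le\rho m.\tag{A.3}
$$
Fix this $\Delta$ and put $\eta=100\Delta$. Both are bounded in terms of $L$, which defines $\eta_0$.

Cover $[0,Lm]$ by at most $2Lm/\Delta$ cells $[s\Delta,(s+1)\Delta)$. Call an eigenvalue *near* a cell if its distance from the cell is at most $\Delta$. Call it *intermediate* if this distance is in $(\Delta,(A-1)\Delta]$, and *far* otherwise. Let $\mathcal I_H$ index the selected eigenvalues in a cell $H$, so that $\#\mathcal I_H\le L\Delta$. Call $H$ *good* if
$$
\sum_{j\in\mathcal I_H}\Pi_{jj}\ge\frac{\Delta}{20L},\qquad
\sum_{j\in\mathcal I_H}\ \sum_{l\text{ intermediate}}\Pi_{jl}^2\le20L\rho\Delta.\tag{A.4}
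$$
The cells violating the first condition contribute at most $m/10$ to (A.1). Hence at least $m/(10L\Delta)$ cells satisfy it. By (A.3), at most $m/(20L\Delta)$ cells violate the second condition. There are therefore at least $m/(20L\Delta)$ good cells.

Pair each good cell with the 501st good cell to its right, when that cell exists. For large $m$ there are at least $m/(40L\Delta)$ pairs. The differences of their cell indices sum to at most $1002Lm/\Delta$. Thus at least $m/(80L\Delta)$ pairs have an index difference of at most $80160L^2$.

Let $\mathcal X$ be the union of the left cells of these pairs. It has length at least $m/(80L)$, and lies in $[m/(2L),\infty)$ for large $m$. If $x\in\mathcal X$ and $\lambda$ is in the corresponding right cell, then
$$
5\eta\le|x+i\eta-\lambda|\le D\Delta.\tag{A.5}
$$

*Step 2: vectors attached to a good cell.* Let $H$ be good, and let $\Gamma$ be the compression of $\Pi$ to the span of $\{b_j:j\in\mathcal I_H\}$. We have $0\le\Gamma\le I$, and this span has dimension at most $L\Delta$. By the first condition in (A.4), at least $\Delta/(40L)$ eigenvalues of $\Gamma$ are at least $\kappa$. For $v$ in the span of their eigenvectors,
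$$
\|\Pi v\|^2=v'\Gamma v\ge\kappa\|v\|^2,\qquad\|\Gamma v\|^2\ge\kappa\|\Pi v\|^2.
$$
Consider the linear map sending $v$ to the intermediate coordinates of $\Pi v$. By the second condition in (A.4), at most $\Delta/(80L)$ of its squared singular values exceed $1600L^2\rho$. Removing these directions leaves a subspace of dimension at least $\Delta/(80L)\ge3$.

The image of this subspace under $\Pi$ is a subspace $\mathcal W_H\subset\mathcal W$ of dimension at least three. Its unit vectors satisfy
$$
\kappa_w:=\sum_{l\text{ near}}(b_l'w)^2\ge\kappa,\qquad
\sum_{l\text{ intermediate}}(b_l'w)^2\le64000L^4\rho.\tag{A.6}
$$

For such a $w$, put $F_w(\zeta)=w'(\zeta I-B)^{-1}w$. Suppose that $\operatorname{Im}\zeta=\eta$, $\lambda\in H$ and $|\zeta-\lambda|\le D\Delta$. With $q_l=(\zeta-\lambda)/(\zeta-\lambda_l)$, we have
$$
(\zeta-\lambda)F_w=\sum_l(b_l'w)^2q_l,\qquad
-(\zeta-\lambda)^2\dot F_w=\sum_l(b_l'w)^2q_l^2.
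$$
Near eigenvalues satisfy $|q_l-1|\le0.02$, intermediate ones satisfy $|q_l|\le D$, and far ones satisfy $|q_l|\le D/(A-1-D)$. By (A.2) and (A.6), both sums differ from $\kappa_w$ by at most $\kappa_w/10$. Therefore
$$
|F_w|\ge\frac{0.9\kappa}{D\Delta},\qquad
\frac{\dot F_w}{F_w}=-\frac{1+\vartheta}{\zeta-\lambda}\quad\text{with }|\vartheta|\le\frac14.\tag{A.7}
$$

*Step 3: a polynomial with a large leading coefficient.* Fix $x\in\mathcal X$ and put $\zeta=x+i\eta$. Vanishing of the linear part of $\ell_{1,\zeta}$ imposes two real linear conditions. We can therefore choose unit vectors $w_1$ and $w_2$ on which it vanishes, from the spaces $\mathcal W_H$ of the left and right cells respectively.

Apply (A.7) to $w_1$ with $\lambda=x$, and to $w_2$ with (A.5). This gives
$$
\operatorname{Im}\frac{\dot F_{w_1}}{F_{w_1}}\ge\frac3{4\eta},\qquad
\Bigl|\frac{\dot F_{w_2}}{F_{w_2}}\Bigr|\le\frac1{4\eta}.
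$$
Whatever the value of $t_0(\zeta)$, one of the two vectors, denoted by $w$, satisfies
$$
\bigl|\operatorname{Im}\{t_0(\zeta)-h\dot F_w/F_w\}\bigr|\ge\frac{|h|}{4\eta}.
$$

Write $g=g_\perp+tw$ with $g_\perp\perp w$, and condition on $g_\perp$. Then $S$ and $\dot S$ are quadratic in $t$, with leading coefficients $-F_w$ and $-\dot F_w$. The product $\ell_{1,\zeta}\ell_{2,\zeta}$ has degree at most one. Hence $|S|^2\operatorname{Im}T$ is a real polynomial of degree at most four, whose coefficient of $t^4$ is
$$
|F_w|^2\operatorname{Im}\{t_0(\zeta)-h\dot F_w/F_w\}.
$$
Its absolute value is at least $c_2|h|$, where $c_2=c_2(L)>0$.

We may assume $h\ne0$. Put $\gamma=\epsilon/32$. The real $t$ within distance $\gamma$ of one of the four roots form a set of length at most $8\gamma$. By (D),
$$
P\bigl(|S(\zeta)|^2|\operatorname{Im}T(\zeta)|<c_2\gamma^4|h|\bigr)\le8\gamma.
$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\epsilon$ we have
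$$
|S|^2|\operatorname{Im}T|\ge c_2\gamma^4|h|\quad\text{on at least three quarters of }\mathcal X.\tag{A.8}
$$

*Step 4: control of $S$.* Put $\Phi=S-1=g'(B-\zeta I)^{-1}g$. We use the classical weak-type inequality (cf. Loomis, 1946)
$$
\operatorname{Leb}\{x:|\Phi(x+i\eta)|\ge s\}\le2\pi\|g\|^2/s.
$$
To verify it for $g\neq0$, note that $\Psi=\Phi/(1-i\Phi/s)$ maps the upper half-plane into itself and behaves like $-\|g\|^2/\zeta$ at infinity. Thus $\int\operatorname{Im}\Psi(x+i\eta)\,dx=\pi\|g\|^2$. Moreover, $|\Phi|\ge s$ implies $\operatorname{Im}\Psi\ge s/2$.

Take $s=640\pi L^2$. If $\|g\|^2\le Lm$, then $|S|\le1+s$ on at least three quarters of $\mathcal X$. Together with (A.8), this gives
$$
\int_{\mathcal X}|\operatorname{Im}T(x+i\eta)|\,dx\ge\frac{m}{160L}\cdot\frac{c_2\gamma^4|h|}{(1+s)^2}.
$$
This proves the lemma. ∎

### A.3. Proof of Theorem 1

*Step 1: an unknown row or column.* First consider (I1) and (I2). Given $\beta$, $y$ and the seed, $X$ is Gaussian. Its precision in a matrix direction $M$ is
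$$
\operatorname{tr}(M\Sigma^{-1}M')+\|M\beta\|^2/\sigma^2.\tag{A.9}
$$
Each query is fixed given the earlier answers. By induction, the conditional law after all queries is Gaussian on the affine space of matrices consistent with the answers, with the restriction of (A.9) as its precision.

Let $\mathcal U\subset\mathbb R^N$ and $\mathcal V\subset\mathbb R^k$ be the spans of the vectors multiplied by $X'$ and by $X$, respectively. Their dimensions sum to at most $m-1$. We reveal more of $X$ in one of two ways.

(a) Suppose that $\dim\mathcal U\le\dim\mathcal V$. Choose a unit vector $e\perp\mathcal V$, also orthogonal to $\beta$ if possible. Reveal $X_0=X(I-ee')$, and put
$$
g=Xe,\qquad B=X_0X_0',\qquad\mathcal W=\mathcal U^\perp.
$$
For a unit $w\in\mathcal W$, the direction $we'$ is still free, and its precision is at most $1+(e'\beta)^2/\sigma^2$.

(b) Suppose that $\dim\mathcal U>\dim\mathcal V$. Choose a unit vector $e\perp\mathcal U$. Reveal $X_0=(I-ee')X$, and put
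$$
g=X'e,\qquad B=X_0'X_0,\qquad\mathcal W=(\mathcal V+\mathbb R\beta)^\perp.
$$
For a unit $w\in\mathcal W$, the direction $ew'$ is still free, and its precision is at most 1.

In both cases $\mathcal W$ has codimension at most $m/2$. A Gaussian law with precision at most 2 has a density below 1. Hence (D) holds conditionally, provided that $(e'\beta)^2\le\sigma^2$ in case (a).

We can take $e\perp\beta$ in (a) unless $\dim\mathcal V=k-1$. That exception occurs only in (I2), with $m=k$, $\Sigma=I_k$ and uniform $\beta$, and only if no product with $X'$ has been requested. To handle it, follow the algorithm until it first requests such a product, and then complete its queries to $k-1$ orthonormal vectors multiplied by $X$.

At each stage of this modified algorithm, condition on $y$, the seed, the answers, and the projection of $\beta$ onto the current query span. The conditional law is invariant under $(X,\beta)\mapsto(XO',O\beta)$ for every orthogonal $O$ fixing that span pointwise. The remaining part of $\beta$ therefore has a uniform direction. By induction, its last coordinate has second moment $\nu^2\sigma^2/k$. Thus (D) fails with probability at most $\nu^2/k$.

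Now consider (I3), with the $i$th row $x_{*i}'$ missing. Condition on $\beta$, $y$ and the other rows of $X_*$, whose mean we denote by $\bar x_{(i)}$. Use the definitions in (b), with $e$ the normalized projection of the $i$th coordinate vector onto $1_n^\perp$ and with $\mathcal W=\beta^\perp$. Then $X_0$ is known, and
$$
g=(1-1/n)^{1/2}(x_{*i}-\bar x_{(i)}).
$$
The likelihood of $y$ involves $x_{*i}$ only through $x_{*i}'\beta$. The precision along a unit $w\in\mathcal W$ is therefore at most $n/(n-1)$, and (D) holds.

*Step 2: the resolvent.* In all cases, the following quantities are fixed under the conditioning:
$$
\tilde r=y_c-\tilde y,\qquad h=\{y_c'\tilde r-(N-m)\sigma^2\}/m.
$$
Put $G=(\zeta I-XX')^{-1}$ and $T(\zeta)=y_c'G\tilde r-h\operatorname{tr}G$. We check that $T$ has the form (2.4).

In case (a), with $R=(\zeta I-B)^{-1}$, the Sherman–Morrison formula gives
$$
G=R+Rgg'R/S,\qquad\operatorname{tr}G=\operatorname{tr}R+\dot S/S.
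$$
In case (b), let $R_0$ be the inverse of $\zeta I-X_0X_0'$ on $e^\perp$, extended by $R_0e=0$. The Schur complement of this block is $\zeta S$. With $\psi=e+R_0X_0g$, we obtain
$$
G=R_0+\psi\psi'/(\zeta S),\qquad\operatorname{tr}G=\operatorname{tr}R_0+1/\zeta+\dot S/S.
$$

In both cases, the nonzero eigenvalues of $B+gg'$ are $d_1,\dots,d_m$, and $\|g\|^2\le d_1$. Apply Lemma 1, and then Lemma 2 conditionally, each with $\epsilon/4$. With probability at least $1-\epsilon/2-o(1)$, there is $\eta\le\eta_0$ such that
$$
c_1m|h|\le\int_{m/(2L)}^\infty|\operatorname{Im}T(x+i\eta)|\,dx.\tag{A.10}
$$

*Step 3: comparison with the optimized fit.* Put
$$
\mathcal E=\|y_c\|\,\|\tilde y-\hat y(\hat h)\|,\qquad
\Omega=\mathcal E+\hat h\,a(\hat h)+|n\hat\sigma_0^2-(N-m)\sigma^2|.
$$
By (2.1), $y_c'\{y_c-\hat y(\hat h)\}=n\hat\sigma_0^2+\sum_j\min(z_j^2,\hat h)$. This identity, (2.1) and the Cauchy–Schwarz inequality give
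$$
m|h-\hat h|\le\Omega,\qquad\sum_{j=1}^m|z_ju_j'\tilde r-h|\le2\Omega.
$$
If $\Pi_0$ is the projector onto the kernel of $XX'$, then
$$
T(\zeta)=\sum_{j=1}^m\frac{z_ju_j'\tilde r-h}{\zeta-d_j}+\frac{y_c'\Pi_0\tilde r-(N-m)h}{\zeta}.
$$
We have $\int_{\mathbb R}|\operatorname{Im}(x+i\eta-d_j)^{-1}|\,dx=\pi$ and $|y_c'\Pi_0\tilde r|\le\|y_c\|^2+\mathcal E$. Hence (A.10) yields
$$
c_1m|h|\le2\pi\Omega+\frac{2L\eta_0}{m}\bigl(\|y_c\|^2+\mathcal E+N|h|\bigr).
$$
For large $n$, this implies $c_1m|h|/2\le7\Omega+2L\eta_0\|y_c\|^2/m$. Since $m\hat h\le m|h|+\Omega$, the constant $c=(1+14/c_1)^{-1}$ satisfies
$$
cm\hat h\le\Omega+2L\eta_0\|y_c\|^2/m.
$$
Finally, $n\hat\sigma_0^2/\sigma^2\sim\chi^2_{N-m}$ and $\|y_c\|^2=O_p(\sigma^2m)$. The last term above and the last term of $\Omega$ thus sum to at most $\sigma^2m^{3/4}$ w.h.p. This proves (3.1). ∎

### A.4. Proof of Theorem 2

Here $m=k$ for large $n$, and w.h.p. both $\hat\sigma_0^2/\sigma^2$ and $s_0^2/\sigma^2$ lie in $[1/(2K),2]$. At the minimizer we have $r\ge\hat\sigma_0^2$ and $1/(2K)\le1-u/n\le1$.

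Comparing the criterion with its value at least squares gives $r\le e^\alpha\hat\sigma_0^2$ for the GIC, and $r\le(2K)^\alpha\hat\sigma_0^2$ for the GCV and EGCV. By (2.3), w.h.p.
$$
h_1\sigma^2\le\hat h\le h_2\sigma^2,
$$
where $h_1,h_2>0$ depend only on $K$ and $\alpha$.

Write $z_j=\sqrt{d_j}\,v_j'\beta+\sigma\gamma_j$, where the $\gamma_j$ are independent standard normal variables. If $\Sigma=I_k$ or $\beta$ is uniform, rotation invariance allows us to write $|v_j'\beta|=\nu\sigma|\xi_j|/\|\xi\|$ with $\xi\sim N_k(0,I_k)$. W.h.p., $\|\xi\|\le2\sqrt n$, and the singular value bound in Appendix A.1 gives $\sqrt{d_m}\ge\sqrt n/(4K)$. On this event, $z_j^2<h_2\sigma^2$ implies
$$
|\gamma_j|>\sqrt\nu\qquad\text{or}\qquad|\xi_j|\le8K(\sqrt{h_2}+\sqrt\nu)/\nu.
$$
The probabilities of both events tend to zero as $\nu\to\infty$.

Let $c$ be the constant of Theorem 1 for $\epsilon/2$. By the law of large numbers, there is $\nu_0$ such that $a(\hat h)\le cm/2$ w.h.p. for each $\nu\ge\nu_0$. Also, $\|y_c\|^2\le C(1+\nu^2)\sigma^2m$ w.h.p. for some $C=C(K)$. Substitution into (3.1) proves (4.1) with
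$$
c_*=\frac{c^2h_1^2}{16C(1+\nu^2)}.\qquad∎
$$

### A.5. Proofs of Corollaries 1 and 2

By Theorem 2 and (I2), an algorithm with at most $k-1$ products succeeds with probability at most $1/3$. The $k$ products with the coordinate vectors determine $X$, and hence the optimized fit. This proves Corollary 1.

For Corollary 2, let $e$ be the vector used for (I3) in Appendix A.3. The statistic $\tilde y=(I-ee')X\hat\beta_{(i)}$ satisfies (I3). Since $\tilde y\perp e$,
$$
\|X\{\hat\beta(\hat h)-\hat\beta_{(i)}\}\|^2\ge\|\tilde y-\hat y(\hat h)\|^2-\{e'\hat y(\hat h)\}^2.
$$
The criteria treat the observations symmetrically. By exchangeability,
$$
E\{e'\hat y(\hat h)\}^2=\frac{E\|\hat y(\hat h)\|^2}{n-1}\le\frac{E\|y_c\|^2}{n-1}=O(\sigma^2).
$$
Theorem 2 and Markov's inequality complete the proof. ∎

### A.6. Proof of Theorem 3

Here $m=N$. Given $(\xi,\varepsilon)$, the response can be computed with $2\omega$ products. Place these before the products of the algorithm, so that at most $m-1$ are used in total.

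In Appendix A.3, condition on $(\xi,\varepsilon)$ in place of $(\beta,y)$. The precision is then 1 in every unit direction, so no orthogonality to $\beta$ is needed. Moreover, $\hat\sigma_0^2=0$, and w.h.p. $\|y_c\|^2\le C_\nu\sigma^2m$ for a constant $C_\nu$. The rest of that proof is unchanged. Thus (3.1) holds with probability at least $1-\epsilon/2$, with $c$ independent of $\nu$.

It remains to show that w.h.p. $a(\hat h)\le cm/2$ and $\hat h/\sigma^2$ is bounded away from zero. We may take $\sigma=1$. Given $X$,
$$
z_j=\{1+\nu^2(d_j/k-1)^{2\omega}\}^{1/2}\gamma_j,
$$
where the $\gamma_j$ are independent standard normal variables. The empirical law of the $d_j/k$ converges in probability to a law with a density that is positive and continuous at 1 (Marčenko & Pastur, 1967).

With $\delta_j=\min(1,h/z_j^2)$, the EGCV is a constant multiple of $\bar r/\bar\delta^{\,\alpha}$, where
$$
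\bar r=\frac1m\sum_j\delta_j^2z_j^2,\qquad\bar\delta=\frac1m\sum_j\delta_j.
$$
At $h=1$ we have $\bar r\le1$. Also, $\delta_j=1$ whenever $|d_j/k-1|\le\nu^{-1/\omega}$ and $\gamma_j^2\le1/2$. For large fixed $\nu$, this gives $\bar\delta\ge c_3\nu^{-1/\omega}$ w.h.p. Since $\omega\ge\alpha$, the minimizer satisfies
$$
\bar r\le C_3\,\nu\,\bar\delta^{\,\alpha},\tag{A.11}
$$
where $c_3$ and $C_3$ do not depend on $\nu$.

There is $c_4>0$, also independent of $\nu$, such that w.h.p. all but at most $cm/4$ of the scores satisfy $z_j^2\ge c_4\nu^2$. If $a(\hat h)>cm/2$, then $\bar r\ge cc_4\nu^2/4$. This contradicts (A.11) for large $\nu$, because $\bar\delta\le1$.

Since $\alpha>3$, we can choose $p\in(0,1)$ with $1+2/p<\alpha$. Put $W=m^{-1}\sum_j|z_j|^{-p}$. As $|z_j|\ge|\gamma_j|$, the law of large numbers bounds $W$ by a constant w.h.p. We have $\delta_j\le\delta_j^{2p/(2+p)}$, so Hölder's inequality gives
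$$
\bar\delta\le\bar r^{\,p/(2+p)}W^{2/(2+p)}.
$$
Together with (A.11), this yields
$$
\bar\delta^{\,\alpha-1-2/p}\ge(C_3\nu W^{2/p})^{-1}.
$$
Thus $\bar\delta$ is bounded away from zero w.h.p. Finally, $\delta_j\le(\hat h/z_j^2)^{p/2}$ gives $\bar\delta\le\hat h^{p/2}W$, so the same is true of $\hat h$. Substitution into (3.1) proves the theorem. ∎
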